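\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\ba{\mathbf a}\def\bc{\mathbf c}\def\bd{\mathbf d}\def\bm{\mathbf m}
\def\bs{\mathbf s}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}\def\one{\mathbf 1}
\def\E{\mathbb E}\def\eps{\varepsilon}\def\cost{\mathrm{cost}}

\begin{document}
\title{Finely Competitive Cache Management\\ with Unequal File Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache must follow changing demands, but every change of its contents consumes backhaul bandwidth. For files of equal size, online algorithms can nearly match the service cost of any time-varying placement, at an extra charge of a logarithmic multiple of that placement's backhaul cost. We prove a polylogarithmic guarantee of this kind for whole files of unequal sizes, without extra storage. We assume one cache, delivery costs that add over files, links that never saturate, and arbitrary demands that are fixed in advance and revealed at the start of each slot. For every $\eps\in(0,1]$, a randomized online algorithm has expected total cost at most $(1+\eps)S^*+\beta(B^*+W)$. Here $S^*$ and $B^*$ are the service and backhaul costs of any sequence of placements, $W$ is the largest cost of filling the cache once, and $\beta$ is $\eps^{-4}$ times a polylogarithm of the number of files and of the spreads of their sizes and fetching costs. The running time is quasi-polynomial for fixed $\eps$. When fetching costs equal the sizes and the sizes are integers, a variant runs in pseudo-polynomial time, with $\beta$ polynomial in $1/\eps$ and polylogarithmic also in the horizon. We show that the guarantee is impossible against fractional placements, even within the exact knapsack polytope, and that no horizon-free version survives binding link capacities.
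\end{abstract}

\section{Introduction}
Edge servers of a content delivery network hold a small part of a large library. A request for a missing file is rerouted to a root server at a higher price, and bringing a file into the cache uses the backhaul link. Since popularity drifts, the natural benchmark for a caching policy is a placement that also changes with time.

Thomdapu, Katiyar, and Rajawat \cite{tkr} posed this task as an integer program with unequal file sizes and general delivery costs, and sought an online solution that is near-optimal for arbitrary demands. Their guarantee concerns a relaxed problem without the storage constraint. The files actually stored are selected by heuristics, whose delivery and backhaul costs are evaluated by simulation. This leaves a basic question: can the \emph{stored files} be provably near-optimal?

No online policy can match a benchmark that rearranges the cache cheaply with knowledge of the future. The meaningful goal is a ratio $1+\eps$ on the benchmark's service cost, together with the smallest possible multiplier $\beta$ on its backhaul cost. Such guarantees are called finely competitive. Unequal sizes obstruct the usual way of proving them. Rounding a fractional placement may lose one file, and in a cache that works well, one file may cost more than all other misses together.

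\subsection{Contributions}
We show that a polylogarithmic $\beta$ is attainable for arbitrary sizes and fetching costs, under the assumptions of Sec.~\ref{model}. With $F$ files, spread $\Delta$ of sizes and fetching costs, and $L=\log_2(F\Delta)$, Theorem~\ref{main} gives $\beta=O(L^7/\eps^4)$ for every horizon, in quasi-polynomial time for fixed $\eps$. If backhaul is measured in bits, the bound is $O(L^3/\eps^4)$. For that case with integer sizes, Theorem~\ref{fast} gives a running time polynomial in $F$, the capacity, the horizon, and $1/\eps$, with a larger $\beta$ that is polylogarithmic also in the horizon. Both results allow an arbitrary nondecreasing storage rent. For bounded demands and no rent, they extend to placements made before the demand is seen.

The main new tool is a dichotomy (Lemma~\ref{learn}). A fractional algorithm that is given slightly \emph{less} storage than the benchmark remains near-optimal until it comes close to the benchmark's placement. While it is far, the withheld storage pays for rounding. Once it is close, it has located the benchmark, and the search continues in a smaller neighborhood.

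Theorem~\ref{limits} shows why a different route from relaxation and rounding is taken: even the exact convex hull of the viable placements is too strong a benchmark. It also shows that the assumption on link capacities cannot be removed from Theorem~\ref{main}.

\subsection{Related work}
Finely competitive paging was introduced in \cite{bbk}. Guarantees with service ratio near one were developed for weighted paging in \cite{bbn10} and for matroid constraints in \cite{bcns}. These are the closest earlier results, and they do not cover unequal sizes. The general theorem of Coester and Lee \cite{cl} for task systems with $n$ states gives $\beta=O(\eps^{-1}\log^2n)$ after rescaling. Here $n$ can be exponential in $F$, so this multiplier is polynomial in $F$. Likewise, the combined regret and competitive bounds of \cite{dm} depend polynomially on the cache size.

For unequal sizes, the classical competitive ratio is linear in the cache size for deterministic algorithms \cite{young} and logarithmic for randomized ones \cite{bbn12,acer}. The randomized ratio is smaller than our $\beta$, but it multiplies the benchmark's entire cost. Against a \emph{fixed} placement, vanishing regret follows from perturbed-leader methods given an optimization oracle \cite{kv}. See \cite{ms} for switching costs with equal sizes and \cite{mspi} for $1/2$-approximate regret with unequal sizes. Dynamic regret with a flat switching fee on convex domains is treated in \cite{mi}. Multistage knapsack \cite{bet,fknr} concerns offline profit maximization, and the low-recourse knapsack rounding of \cite{fkls} loses a constant factor. Approximating the profit from hits would not suffice here, since at a hit ratio of 99\% the loss of 1\% of the hits nearly doubles the misses. To our knowledge, no earlier result combines service ratio $1+\eps$ with polylogarithmic $\beta$ for unequal sizes.

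Several ingredients are borrowed. They are shifted multiplicative updates \cite{bbn10,bcns}, rounding by rebalancing a distribution of caches \cite{bbn12}, exponential weights with switching costs \cite{bb,gvw}, dyadic restarts \cite{dgs,mi}, and the enumeration of large items \cite{sahni}. We prove the versions that we need.

Sec.~\ref{model} gives the model. Sec.~\ref{placement} presents the relaxed updates and the main results, and Sec.~\ref{alloc} constructs the algorithm. Lower bounds appear in Sec.~\ref{lower}, and Sec.~\ref{concl} concludes. All proofs are in the appendices.

\noindent\textbf{Notation:} Bold letters are vectors indexed by files, and $[\cdot]_+$ is the positive part. We write $\|\bx\|=\sum_fw_f|x_f|$, where $w_f$ is the fetching cost. A \emph{path} $u$ is a sequence of binary vectors $\bu_1,\dots,\bu_n$, and $P(u)=\sum_{t=2}^n\|\bu_t-\bu_{t-1}\|$. A superscript $g$ denotes restriction to a set $g$ of files.

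\section{System Model and Problem Formulation}\label{model}
\subsection{Network setup}
The caches in \cite{tkr} do not interact, so we consider a single cache of capacity $M$. There are $F\ge2$ files. File $f$ has size $s_f\in(0,M]$ and fetching cost $w_f>0$. Backhaul measured in bits corresponds to $\bw=\bs$. Put
\[
\Delta=\max\Big\{\frac{s_{\max}}{s_{\min}},\frac{w_{\max}}{w_{\min}}\Big\},\qquad L=\log_2(F\Delta).
\]
A placement $\bm\in\{0,1\}^F$ is \emph{viable} if $\bs^\top\bm\le M$. Let $W$ be the maximum of $\|\bm\|$ over viable placements. The placement in slot $t=1,\dots,T$ is $\bm_t$, and $\bm_0=\mathbf0$.

Given the demand $d_{tf}$, delivering file $f$ costs $\chi(m_{tf}d_{tf})+\varphi((1-m_{tf})d_{tf})$, where $\chi$ and $\varphi$ price local and rerouted traffic. The cache may also pay a rent $r_t(\bs^\top\bm_t)$, where $r_t$ is finite, nonnegative, and nondecreasing. We make three assumptions.
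\begin{enumerate}
\item[\textbf{A0.}] The functions $\chi,\varphi$ are finite and nonnegative, and a miss is never cheaper than a hit:
$c_{tf}:=\varphi(d_{tf})+\chi(0)-\chi(d_{tf})-\varphi(0)\ge0$.
\item[\textbf{A1.}] The links are over-provisioned, so every viable placement is permitted in every slot.
\item[\textbf{A2.}] Demands and rents are arbitrary but fixed in advance. They do not depend on the algorithm's random choices.
\end{enumerate}
Neither convexity nor stationarity is assumed.

\subsection{Content placement problem}
The service and backhaul costs of a sequence of placements are
\[
S=\sum_{t=1}^T\big[\bc_t^\top(\one-\bm_t)+r_t(\bs^\top\bm_t)\big],\qquad
B=\sum_{t=1}^T\big\|[\bm_t-\bm_{t-1}]_+\big\|.
\]
An online algorithm chooses $\bm_t$ knowing the demands and rents of slots $1,\dots,t$. It is \emph{$(\eps,\beta)$-competitive} if its placements are viable with probability one and
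\begin{equation}\label{goal}
\E[S+B]\le(1+\eps)S^*+\beta(B^*+W)
\end{equation}
for every sequence of viable placements, whose costs are denoted by $S^*$ and $B^*$. The definition of $S$ omits a nonnegative part of the delivery cost that is the same for all placements. Adding it to $S$ and $S^*$ preserves \eqref{goal}.

\section{Content Placement via Recursive Localization}\label{placement}
\subsection{Relaxed updates with reduced storage}
We record which files are \emph{absent}, so the coordinate $1$ will mean that a file is not stored. Fix $\eps\le1/13$ and $\delta>0$, and put
\[
\kappa=\frac1F,\quad\omega=\ln(1+F),\quad\eta=\frac{\eps}{12},\quad\alpha_0=\frac{1+\eps}{1-\eps},\quad\rho=\frac{14\delta}{\eps}.
\]
Consider a group of files with $w_f\le\delta$, a starting point $\bx_0=\ba\in\{\mathbf0,\one\}$, and a target $V\in[0,\|\one\|]$. The \emph{learner} of this group performs the updates
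\begin{equation}\label{update}
x_{tf}=\min\Big\{1,\big[(x_{t-1,f}+\kappa)e^{\eta(\lambda_t-c_{tf}/w_f)}-\kappa\big]_+\Big\},
\end{equation}
where the storage price $\lambda_t$ is the least nonnegative number for which $\|\bx_t\|\ge V$.

\begin{lemma}\label{learn}
The updates \eqref{update} have the following properties.
\begin{enumerate}
\item[(a)] $\|\bx_t-\ba\|\le\big|V-\|\ba\|\big|$ for all $t$.
\item[(b)] If a path $u$ satisfies $V-6\delta\le\|\bu_t\|\le V$ and $\|\bx_t-\bu_t\|\ge\rho$ for $1\le t\le n$, then
\[
\sum_{t=1}^n\big(\bc_t^\top\bx_t+6\|\bx_t-\bx_{t-1}\|\big)\le\alpha_0\sum_{t=1}^n\bc_t^\top\bu_t+\frac{26\omega}{\eps}\big(\|\bu_1-\ba\|+P(u)+\delta\big).
\]
\end{enumerate}
\end{lemma}
The path in (b) may violate the learner's constraint in every slot, yet the additive error does not grow with $n$. The proof is in Appendix~\ref{alearn}.

\subsection{Near-optimality of the stored files}
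Running times count operations on real numbers, including exponentials, logarithms, and evaluations of the rent.

\begin{theorem}\label{main}
Under (\textbf{A0})--(\textbf{A2}), for every $\eps\in(0,1]$ there is an $(\eps,\beta)$-competitive randomized algorithm with $\beta=O(L^7/\eps^4)$. If $\bw=\bs$, then $\beta=O(L^3/\eps^4)$. The algorithm does not need to know $T$ and uses $T^{O(1)}\exp(O(L^4/\eps))$ operations.
\end{theorem}

\begin{theorem}\label{fast}
Suppose in addition that $\bw=\bs$, the sizes are integers, and $T$ is known. Then there is an $(\eps,\beta)$-competitive randomized algorithm with $\beta\le(2\log_2(FMT)/\eps)^{O(1)}$ whose running time is polynomial in $F$, $M$, $T$, and $1/\eps$.
\end{theorem}

In particular, the algorithm's total cost, including its own backhaul, is at most $(1+2\eps)S^*$ in expectation for every benchmark with $B^*+W\le\eps S^*/\beta$. In \cite{tkr}, placements are made before demands are revealed. This timing is also covered.

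\begin{corollary}\label{pro}
Suppose that there is no rent and that $c_{tf}\le\vartheta w_f$ for a known $\vartheta$. Then both theorems hold, with $\beta$ multiplied by $1+\vartheta$, for algorithms that choose $\bm_t$ before seeing $\bd_t$.
\end{corollary}
The proofs are in Appendix~\ref{amain}.

\subsection{Intuition}
Suppose the benchmark is known to lie within distance $D$ of a given vector. Until it has moved by a small fraction $\delta$ of $D$, the status of every file with $w_f>\delta$ is fixed, and few such files differ from the given vector. Their status can be guessed. For groups of lighter files, we guess only how much is absent and run a learner that removes a little more. This margin absorbs the rounding error.

By Lemma~\ref{learn}, the margin is harmless until the learner comes close to the benchmark. We guess that moment too, and pass the group to a recursive procedure with a smaller $D$. Exponential weights replace the guessing. All guesses stay within distance $O(D)$ of one another, so changing a guess is cheap on the scale at which it is made. When $D<w_{\min}$, the benchmark is known exactly and no margin is needed.

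\section{Storage allocation}\label{alloc}
\subsection{Rounding and combining}
\begin{lemma}\label{round}
A learner can be rounded online to random binary vectors $\bv_t$, with $\bv_0=\ba$, such that $\E\bv_t=\bx_t$, $\big|\|\bv_t\|-\|\bx_t\|\big|\le3\delta$ always, and
$\sum_{t\le n}\E\|\bv_t-\bv_{t-1}\|\le6\sum_{t\le n}\|\bx_t-\bx_{t-1}\|$ for every $n$.
\end{lemma}

A \emph{procedure} manages a subset of the files, possibly empty, from some starting slot. We number its steps from $1$. It has a binary \emph{center} $\ba$ and a \emph{radius} $R$. In step $t$ it receives a task $(\bc_t,h_t)$, where $h_t:\mathbb R\to[0,\infty]$ is nonincreasing. It outputs a random binary vector $\bv_t$ with $\|\bv_t-\ba\|\le R$ and a \emph{bill} $b_t\in[0,\infty]$ satisfying
\begin{equation}\label{bill}
\E\big[\bc_t^\top\bv_t+h_t(\bs^\top\bv_t)+\|\bv_t-\bv_{t-1}\|\big]\le b_t,\qquad\bv_0=\ba.
\end{equation}
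Bills must be deterministic functions of the tasks received so far. The functions $h_t$ will encode both the rent and the capacity.

\begin{lemma}\label{mix}
Let $\gamma>0$, and fix a prior on finitely many procedures with the same files, tasks, center, and radius $R$. There is a procedure with this center and radius, called their \emph{mixture}, with the following property. For every $n$, if members of total prior mass $p$ each have total bill at most $b$ in steps $1,\dots,n$, then the mixture's total bill in these steps is at most
$(1+\gamma)\big(b+\frac{2R}{\gamma}\ln\frac1p\big)$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{atools}.

\subsection{The recursive policy}
We assume $\eps\le1/13$ and rescale at the end. Increase each $w_f$ by a factor less than two so that $s_f/w_f$ is a power of two. From now on, $\|\cdot\|$ and $W$ refer to these weights. Let $G$ be twice the number of distinct ratios $s_f/w_f$. Then $G\le4L$, and $G=2$ if $\bw=\bs$. Set
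\[
\begin{array}{lll}
\ell=1,&\Gamma=32G&\text{for Theorem \ref{main},}\\
\ell=2\lfloor\log_2T\rfloor+2,\quad&\Gamma=32G\ell L/\eps\quad&\text{for Theorem \ref{fast}.}
\end{array}
\]
Let $J$ be the least integer with $W\Gamma^{-J}<w_{\min}$, so that $1\le J\le2L$. For a sufficiently large absolute constant $A$, define
\begin{equation}\label{par}
K=\frac{98G\Gamma}{\eps},\quad\gamma=\frac\eps J,\quad C=\frac{A\ell KL}{\gamma},\quad\Lambda=\frac C\gamma,\quad\beta_0=K\Lambda.
\end{equation}
For $0\le j\le J$, put $D_j=W\Gamma^{j-J}$ and $\alpha_j=\alpha_0(1+\gamma)^{6j}$. Note that $\alpha_j\le\alpha_0e^{6\eps}\le1+13\eps\le2$. The cost of a path is
\[
\cost(u)=\sum_{t=1}^n\big[\bc_t^\top\bu_t+h_t(\bs^\top\bu_t)\big]+\beta_0P(u).
\]

We construct a level-$j$ procedure for every set of files, center, and starting slot. It is called \emph{good} if it has radius $6D_j$ and, for all tasks and every $n$ within the horizon,
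\begin{equation}\label{good}
\sum_{t=1}^nb_t\le\alpha_j\cost(u)+CD_j\quad\text{whenever }\max_{t\le n}\|\bu_t-\ba\|\le D_j.
\end{equation}
The level-$0$ procedure stays at $\ba$ and bills its exact cost. It is good because $D_0<w_{\min}$.

For $j\ge1$, write $D=D_j$ and take $\delta=D/K$. Then $7G\rho=D/\Gamma=D_{j-1}$. Call a file \emph{heavy} if $w_f>\delta$. Partition the other files into at most $G$ groups according to the pair $(s_f/w_f,a_f)$, and let $\sigma_g$ be the common ratio $s_f/w_f$ in group $g$. A \emph{guess} consists of
\begin{itemize}
\item a binary vector $\bz$ on the heavy files, within distance $D$ of the restriction of $\ba$;
\item targets $V_g\in[0,\|\one^g\|]$, each a multiple of $\delta$ or equal to $\|\one^g\|$, with $\sum_g\big|V_g-\|\ba^g\|\big|\le2D$; and
\item integers $q_g\in[0,\beta_0]$.
\end{itemize}
Each guess defines a \emph{trial}, which operates as follows.
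\begin{enumerate}
\item The heavy files are set to $\bz$.
\item Group $g$ runs its learner from $\ba^g$ with target $V_g$. Let $\mu^g_t=\sum_{i=2}^t\|\bx^g_i-\bx^g_{i-1}\|$. The group is \emph{released} in the first step with $\mu_t^g\ge q_g\rho$. In earlier steps it is \emph{active} and follows the rounding of Lemma~\ref{round}. On release, the current $\bx_t^g$ is rounded to a nearest binary vector, the group's \emph{snapshot}.
\item The released files follow one level-$(j-1)$ procedure, the \emph{child}, centered at their snapshots. A new child starts in step $1$ and in every step in which a group is released. It receives the restriction of $\bc_t$ and the function $y\mapsto h_t(y+o)$, where
\begin{equation}\label{offset}
o=\bs^\top\bz+\sum_{g\text{ active}}\sigma_g(V_g-3\delta).
\end{equation}
\item The bill is the sum of $\bc_t^\top\bz$, the quantities $\bc_t^\top\bx_t^g+\E\|\bv^g_t-\bv^g_{t-1}\|$ of the active groups, and the child's bill. A further $12D$ is added when a child starts.
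\end{enumerate}
The \emph{segment procedure} is the mixture of all trials under the uniform prior. Call a path \emph{short} if it has only one step or if $\cost(u)\le\Lambda D$. Subpaths of short paths are short.

\begin{lemma}\label{seg}
Suppose that all level-$(j-1)$ procedures are good. Then every trial is a procedure of radius $6D$. For every short path within distance $D$ of $\ba$, the total bill of the segment procedure on the same steps is at most
$(1+\gamma)\alpha_{j-1}\cost(u)+CD/(4\ell)$.
\end{lemma}
The proof is in Appendix~\ref{aseg}.

\subsection{Restart rules}
The level-$j$ procedure runs successive copies of the segment procedure. At each restart, $6D$ is added to the bill to pay for returning to $\ba$.

\subsubsection{Budget rule, for Theorem~\ref{main}}
A copy always serves its first step. If a later step would bring its total bill above $\Lambda D$, the copy is discarded and a new copy serves that step.

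\subsubsection{Dyadic rule, for Theorem~\ref{fast}}
A dyadic interval is a set of slots $\{i2^k+1,\dots,(i+1)2^k\}$ with integers $i,k\ge0$ and $2^k\le T$. A \emph{schedule} covers the remaining slots by consecutive dyadic intervals and runs a new copy on each. The prior on schedules chooses each interval uniformly among those starting at the next slot. The level-$j$ procedure is the mixture of all schedules.

\begin{lemma}\label{rec}
Under either rule, all procedures at levels $0,\dots,J$ are good.
\end{lemma}
The proof is in Appendix~\ref{arec}. The caching algorithm is the level-$J$ procedure on the whole library, centered at the empty cache.

\section{Limits of the Guarantee}\label{lower}
\begin{theorem}\label{limits}
Each of the following lower bounds holds for suitable instances and horizons, with no rent.
\begin{enumerate}
\item[(a)] For sufficiently small $\eps$, \eqref{goal} requires $\beta=\Omega(\eps^{-1}\log F)$, even if $\bw=\bs=\one$.
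\item[(b)] Let the benchmark take values in the convex hull of the viable placements. For $\eps\le1/12$, \eqref{goal} then requires $\beta=\Omega(\Delta)$, even for offline algorithms, with $F=6$ and $\bw=\bs$.
\item[(c)] Replace (\textbf{A1}) by the link constraint $\bd_t^\top(\one-\bm_t)\le C^r$ of \cite{tkr}, imposed on both the algorithm and the benchmark. Then \eqref{goal} requires $\beta=\Omega(F)$ for every $\eps$, even if $\bw=\bs=\one$. The horizon here is exponential in $F$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{alimits}. Part (a) adapts the usual lower bound for prediction with experts \cite{cbl}, and (c) uses a standard halving argument. Part (b) shows that Theorem~\ref{main} cannot be obtained from a rounding scheme that satisfies \eqref{goal} relative to every relaxed trajectory.

\section{Conclusion and future scope}\label{concl}
Under (\textbf{A0})--(\textbf{A2}), whole files of unequal sizes can be managed online with service ratio $1+\eps$ and a polylogarithmic multiplier on the benchmark's backhaul cost. The algorithms establish what is possible and are not designed for deployment. In particular, the polynomial in Theorem~\ref{fast} has a large degree and involves $M$ rather than $\log M$. Our bounds on $\beta$ do not match Theorem~\ref{limits}(a). It remains open whether $\beta=O(\eps^{-1}\log F)$ is attainable, and whether general fetching costs admit a polynomial-time algorithm.

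\appendices
\section{Proof of Lemma \ref{learn}}\label{alearn}
By continuity, $\|\bx_t\|=V$ whenever $\lambda_t>0$.

\subsubsection{Proof of (a)}
If $\ba=\one$, the claim follows from $\|\bx_t\|\ge V$. If $\ba=\mathbf0$, then $\|\bx_t\|\le V$ by induction, since no coordinate increases when $\lambda_t=0$.

\subsubsection{Proof of (b)}
For $x,y\in[0,1]$, let
\[
\psi(y,x)=(y+\kappa)\ln\frac{y+\kappa}{x+\kappa}-y+x.
\]
Then $0\le\psi(y,x)\le\psi(y,x)+\psi(x,y)\le\omega|y-x|$. Put $\xi_{tf}=\ln\frac{x_{tf}+\kappa}{x_{t-1,f}+\kappa}$. Direct expansion gives
\begin{equation}\label{three}
\xi_{tf}(y-x_{tf})=\psi(y,x_{t-1,f})-\psi(y,x_{tf})-\psi(x_{tf},x_{t-1,f}).
\end{equation}
Since \eqref{update} clips to $[0,1]$, we have $-\eta c_{tf}/w_f\le\xi_{tf}\le\eta\lambda_t$. For the same reason, $(\xi_{tf}/\eta-\lambda_t+c_{tf}/w_f)(y_f-x_{tf})\ge0$ for every $y_f\in[0,1]$. Multiplying by $w_f$ and summing yields
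\begin{equation}\label{vi}
\bc_t^\top\bx_t+\lambda_t(\|\by\|-V)\le\bc_t^\top\by+\frac1\eta\sum_fw_f\xi_{tf}(y_f-x_{tf}).
\end{equation}

Choose $y_f=1$ if $u_{tf}=1$ and $y_f=\eps x_{tf}$ otherwise. Because $\|\bx_t\|\ge\|\bu_t\|$, the coordinates with $u_{tf}=0$ contribute at least half of $\|\bx_t-\bu_t\|$. Hence
\[
\|\by\|\ge\|\bu_t\|+\eps\rho/2\ge V+\delta,\qquad\bc_t^\top\by\le\bc_t^\top\bu_t+\eps\bc_t^\top\bx_t.
\]
Define $e_t=\sum_fw_f\psi(x_{tf},x_{t-1,f})$ and
\[
\Phi(\bu,\bx)=\sum_fw_f\big[u_f\psi(1,x_f)+(1-\eps)(1-u_f)\psi(0,x_f)\big].
\]
When $u_{tf}=0$, we have $y_f-x_{tf}=(1-\eps)(0-x_{tf})$. Applying \eqref{three} with $y\in\{0,1\}$ in \eqref{vi} therefore gives
\[
(1-\eps)\big(\bc_t^\top\bx_t+\delta\lambda_t+e_t/\eta\big)\le\bc_t^\top\bu_t+\frac{\Phi(\bu_t,\bx_{t-1})-\Phi(\bu_t,\bx_t)}{\eta}.
\]
We have $0\le\Phi(\bu,\bx)\le\omega\|\bu-\bx\|$ for binary $\bu$, and $\Phi$ is $\omega$-Lipschitz in $\bu$. Summing over $t$,
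\begin{equation}\label{sum}
(1-\eps)\sum_t\big(\bc_t^\top\bx_t+\delta\lambda_t+e_t/\eta\big)\le Y:=\sum_t\bc_t^\top\bu_t+\frac\omega\eta\big(\|\bu_1-\ba\|+P(u)\big).
\end{equation}

It remains to bound the movement. The definition of $\psi$ gives $x_{t-1,f}-x_{tf}=\psi(x_{tf},x_{t-1,f})-(x_{tf}+\kappa)\xi_{tf}$, so
\[
\big\|[\bx_{t-1}-\bx_t]_+\big\|\le e_t+\eta\bc_t^\top\bx_t+\kappa\sum_fw_f[-\xi_{tf}]_+.
\]
Since $|\sum_t\xi_{tf}|\le\omega$, we have $\sum_t[-\xi_{tf}]_+\le\omega+\eta\sum_t\lambda_t$. Also $\kappa\sum_fw_f\le\delta$. By \eqref{sum}, the total weighted decrease is at most $\eta Y/(1-\eps)+\delta\omega$. By (a), the total increase exceeds the total decrease by at most $\|\bx_n-\ba\|\le\|\bu_1-\ba\|+6\delta$. As $12\eta=\eps$, the left side of (b) is at most
\[
\alpha_0Y+12\delta\omega+6\|\bu_1-\ba\|+36\delta.
\]
The claim follows from $\alpha_0\le2$, $\omega\ge1$, and $\eps\le1/13$. \qed

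\section{Proofs of Lemmas \ref{round} and \ref{mix}}\label{atools}
\subsubsection{Proof of Lemma \ref{round}}
Draw $U$ uniformly from $[0,1)$ once, and set $\tilde x_{tf}=\lfloor Fx_{tf}+U\rfloor/F$. Then $\E\tilde\bx_t=\bx_t$, $\E\|\tilde\bx_t-\tilde\bx_{t-1}\|=\|\bx_t-\bx_{t-1}\|$, and $\|\tilde\bx_t-\bx_t\|\le\delta$.

We maintain $F$ sets of files, initially all equal to the support of $\ba$. File $f$ belongs to exactly $F\tilde x_{tf}$ of them, and their weights differ by at most $2\delta$. The vector $\bv_t$ is the indicator of the set with a fixed, uniformly random index. The first two claims follow.

To update the sets, make the required insertions and deletions one at a time. After each, while two weights differ by more than $2\delta$, transfer from the heavier set a file that the lighter one lacks. Let $\Xi$ be the sum of squared deviations of the weights from their mean, initially zero. An insertion or deletion of $f$ raises $\Xi$ by at most $4\delta w_f+w_f^2\le5\delta w_f$. A transfer of $f$ lowers it by at least $2w_f(2\delta-w_f)\ge2\delta w_f$. Thus rebalancing terminates, and the total transferred weight is at most $5/2$ times the total inserted or deleted weight. Each transfer changes two sets. The total change of all sets is therefore at most $6F\sum_t\|\tilde\bx_t-\tilde\bx_{t-1}\|$. Averaging over the index and $U$ proves the last claim. \qed

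\subsubsection{Proof of Lemma \ref{mix}}
Let $\nu=\gamma/(2R)$, let $\pi_0$ be the prior, and let $b_t(i)$ be the bill of member $i$. Define
\[
Z_t=\sum_i\pi_{t-1}(i)e^{-\nu b_t(i)},\qquad\pi_t(i)=\pi_{t-1}(i)e^{-\nu b_t(i)}/Z_t.
\]
Start with an index drawn from $\pi_0$. In step $t$, keep the current index $i$ with probability $e^{-\nu b_t(i)}$, and otherwise redraw it from $\pi_t$. Output the vector of the selected member. If $Z_t=0$, output $\ba$ and bill $\infty$ from then on.

The index has law $\pi_t$. It is independent of the members' outputs because bills are deterministic. A redraw has probability $1-Z_t\le-\ln Z_t$ and adds at most $2R$ to the movement. Nonnegativity of the relative entropy of $\pi_t$ with respect to $\pi_{t-1}$ gives $\sum_i\pi_t(i)b_t(i)\le-\nu^{-1}\ln Z_t$, where the sum is over the support of $\pi_t$. Hence $-(1+\gamma)\nu^{-1}\ln Z_t$ is a valid bill. Finally,
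$\prod_{t\le n}Z_t=\sum_i\pi_0(i)e^{-\nu\sum_{t\le n}b_t(i)}\ge pe^{-\nu b}$. \qed

\section{Proof of Lemma \ref{seg}}\label{aseg}
Rounding $\bx$ to a nearest binary vector at most doubles its distance to any binary vector. We use this fact twice.

\subsubsection{Every trial is a procedure}
The vector $\ba^g$ is constant. By Lemmas~\ref{learn}(a) and \ref{round}, an active group is thus within $|V_g-\|\ba^g\||+3\delta$ of $\ba^g$. A snapshot is within $2|V_g-\|\ba^g\||$ of $\ba^g$. The output is therefore within
\[
D+4D+3G\delta+6D/\Gamma\le6D
\]
of $\ba$. The same bound holds for the vector formed by $\bz$, the previous outputs of the active groups, and the center of a new child. So $12D$ pays for moving to that vector when a child starts.

An active group has absent size $\sigma_g\|\bv_t^g\|\ge\sigma_g(V_g-3\delta)$. The absent size outside the child is consequently at least $o$. Since $h_t$ is nonincreasing, the child's bill covers the trial's $h_t$ term. This proves \eqref{bill}.

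\subsubsection{The guess associated with a path}
Let $u$ be a short path of $n$ steps within distance $D$ of $\ba$. Then $P(u)\le\Lambda D/\beta_0=\delta$, so $u$ is constant on the heavy files. Take this constant as $\bz$, and set
\[
V_g=\min\big\{\|\one^g\|,\ \delta\lceil\|\bu^g_1\|/\delta\rceil+4\delta\big\}.
\]
These targets are allowed, since $\sum_g|V_g-\|\ba^g\||\le D+5G\delta\le2D$.

Fix $g$, and let $\tau(q)$ be the first step $t\le n$ with $\mu^g_t\ge q\rho$, or $n+1$ if there is none. Let $q_g$ be the least $q\ge0$ such that
\[
\tau(q)=n+1\quad\text{or}\quad\|\bx^g_{\tau(q)}-\bu^g_1\|\le3\rho.
\]
Among the first $n$ steps, the group is active in steps $1,\dots,n_g$, where $n_g=\tau(q_g)-1$. If $V_g=\|\one^g\|$, then $\bx_1^g=\one^g$ is within $5\delta$ of $\bu_1^g$, so $q_g=n_g=0$. Otherwise,
\begin{equation}\label{margin}
V_g-6\delta\le\|\bu_t^g\|\le V_g-3\delta\qquad(1\le t\le n).
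\end{equation}
For $t\le n_g$, put $q=\lfloor\mu^g_t/\rho\rfloor$. Then $q<q_g$, $\tau(q)\le t$, and $\|\bx^g_t-\bx^g_{\tau(q)}\|<\rho$. Hence
\[
\|\bx^g_t-\bu^g_t\|\ge3\rho-\rho-\delta\ge\rho.
\]
Lemma~\ref{learn}(b) therefore applies throughout the active steps.

We must also check that $q_g\le\beta_0$. If $q_g\ge1$, minimality gives $\tau(q_g-1)\le n_g$, so $(q_g-1)\rho\le\mu^g_{n_g}$. This last quantity is zero if $n=1$. Otherwise Lemma~\ref{learn}(b) bounds it by $(2\Lambda D+52\omega D/\eps)/6\le\Lambda D$. Thus $q_g\le1+\Lambda D/\rho\le\beta_0$.

\subsubsection{The bill of this trial}
Each snapshot taken by step $n$ is within $6\rho$ of $\bu^g_1$. The restriction of $u$ to a child's files thus stays within $6G\rho+\delta\le D_{j-1}$ of the child's center. By \eqref{offset} and \eqref{margin}, $o$ is at least the absent size of $\bu_t$ outside the child. The child's function therefore charges this restriction at most $h_t(\bs^\top\bu_t)$.

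Apply \eqref{good} to each of the at most $G+1$ children, whose lifetimes are disjoint. Apply Lemmas~\ref{learn}(b) and \ref{round} to each active group. Every term of $\cost(u)$ is used at most once, so the trial's total bill is at most
\[
\alpha_{j-1}\cost(u)+(G+1)\Big(\frac{CD}\Gamma+12D\Big)+\frac{26\omega}\eps(D+\delta+G\delta)
\le\alpha_{j-1}\cost(u)+\frac{CD}{16\ell}+O(KL)D.
\]

\subsubsection{Mixing the trials}
An allowed $\bz$ differs from $\ba$ on fewer than $K$ files. The number $N$ of guesses thus satisfies
\[
N\le(F+1)^K\big((4K+2)(\beta_0+1)\big)^G.
\]
By \eqref{par}, $G\le\sqrt K$ and $\beta_0\le4AK^5L^3$, so $\ln N=O(KL\ln A)$. Lemma~\ref{mix} bounds the total bill of the segment procedure by
\[
(1+\gamma)\alpha_{j-1}\cost(u)+\frac{CD}{8\ell}+O\Big(\frac{KL\ln A}{\gamma}\Big)D.
\]
The implied constant is independent of $A$. For large $A$, the last term is at most $CD/(8\ell)$. \qed

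\section{Proof of Lemma \ref{rec}}\label{arec}
We use induction on $j$. The radius bound follows from Lemmas~\ref{mix} and \ref{seg}. Let $u$ be a path of finite cost within distance $D$ of $\ba$.

\subsubsection{Budget rule}
Call the steps served by one copy a run. Runs are deterministic. If $u'$ is the restriction of $u$ to a run, the copy's bill is at most $(1+\gamma)\alpha_{j-1}\cost(u')+CD/4$. For short $u'$, this is Lemma~\ref{seg}. Otherwise the run has at least two steps, so its bill is at most $\Lambda D<\cost(u')$.

Extend each run except the last by the step that caused the restart. On this extended run, the discarded copy's bill exceeds $\Lambda D$. The restriction of $u$ to it then costs at least $\Lambda D/4$. This is immediate if the restriction is not short. If it is short, it follows from Lemma~\ref{seg}, since $(1+\gamma)\alpha_{j-1}\le2$ and $C\le\Lambda$.

Every step lies in at most two extended runs, so there are at most $8\cost(u)/(\Lambda D)$ restarts. Each contributes $CD/4+6D\le CD/2$. The total bill is at most
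\[
\big((1+\gamma)\alpha_{j-1}+4\gamma\big)\cost(u)+CD/4.
\]

\subsubsection{Dyadic rule}
Split $u$ greedily into maximal short subpaths. Each except the last costs more than $\Lambda D$ when extended by one step. Their number $k$ is therefore at most $1+2\cost(u)/(\Lambda D)$.

Each subpath splits into at most $\ell$ dyadic intervals. The schedules that begin with these intervals have prior mass at least $\ell^{-k\ell}$. Lemmas~\ref{mix} and \ref{seg} bound the total bill by
\[
(1+\gamma)^2\alpha_{j-1}\cost(u)+2k\ell\Big(\frac{CD}{4\ell}+6D+\frac{12D\ln\ell}\gamma\Big).
\]
Since $\ell\le K$ and $A$ is large, the second term is at most $kCD\le CD+2\gamma\cost(u)$.

In both cases \eqref{good} follows from $(1+\gamma)^2\alpha_{j-1}+4\gamma\le(1+\gamma)^6\alpha_{j-1}=\alpha_j$. \qed

\section{Proofs of Theorems \ref{main} and \ref{fast} and Corollary \ref{pro}}\label{amain}
\subsubsection{Cost guarantee}
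Run the level-$J$ procedure with center $\one$ and the functions
\[
h_t(y)=\begin{cases}r_t([\bs^\top\one-y]_+)&\text{if }\bs^\top\one-y\le M,\\\infty&\text{otherwise.}\end{cases}
\]
Store $\bm_t=\one-\bv_t$. For a viable benchmark, the path $\bu_t=\one-\bm_t^*$ stays within $D_J$ of the center. Lemma~\ref{rec} shows that all bills are finite, so the placements are viable with probability one.

Return to the original weights. A cache that starts empty evicts each file at most as often as it fetches it, and the weights were increased by less than a factor of two. Hence $P(u)\le4B^*$ and $D_J\le2W$, which gives
\[
\E[S+B]\le(1+13\eps)S^*+8\beta_0B^*+2CW.
\]
Using $\eps/13$ in the construction proves \eqref{goal} with $\beta=8\beta_0$. For Theorem~\ref{main}, $K=O(G^2/\eps)$ and $\beta_0=O(G^4L^3/\eps^4)$. For Theorem~\ref{fast}, $G=2$, and both $K$ and $\beta_0$ are $\Gamma^{O(1)}$. Since $L\le\log_2(FM)$ in that case, the stated bounds follow.

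\subsubsection{Running time in Theorem \ref{main}}
In \eqref{update}, $\|\bx_t\|$ is piecewise linear in $e^{\eta\lambda_t}$, so $\lambda_t$ is found by sorting. The rounding makes $O(F^2T\Delta)$ transfers. Its expected movement is computed exactly by enumerating the $F$ indices and the at most $FT+1$ ranges of $U$ on which the discretized sequence is constant. A learner therefore takes time polynomial in $F$, $T$, and $\Delta$.

In any slot, a procedure simulates at most $2N$ trials, each with one child. At most $(2N)^{J+1}=\exp(O(KLJ))=\exp(O(L^4/\eps))$ procedures are thus simulated in a slot.

\subsubsection{Running time in Theorem \ref{fast}}
Fix a slot. Give each running procedure a \emph{label} that lists the dyadic interval and the values $(V_g,q_g)_g$ at each level above it. Learners, release times, and snapshots depend on neither $\bz$ nor $h_t$. The label therefore determines the procedure's files, center, and starting slot, as well as the part of the accumulated offset that comes from active groups. The guesses $\bz$ above it matter only through their total size, an integer in $[0,FM]$.

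One copy suffices for each label and total size, because Lemma~\ref{mix} does not require the members to be independent. Each level offers at most $\ell(4K+2)^2(\beta_0+1)^2=\Gamma^{O(1)}$ extensions of a label. Also $\Gamma^J\le\Gamma M$. Hence only $(F\Gamma M)^{O(1)}$ copies run in any slot.

It remains to compute the two mixtures. For fixed $(V_g,q_g)_g$, the total bill of a trial is $\bar\bc^\top\bz$ plus a function of $\bs^\top\bz$, where $\bar\bc$ is the sum of the cost vectors since the trial began. The usual knapsack recursion computes the sum of $e^{-\nu\bar\bc^\top\bz}$ over all $\bz$ with a given size and a given distance from $\ba$. Both are integers of at most $FM$. This table yields the normalizing constants $Z_t$, and backtracking through it samples from $\pi_t$.

For the mixture of schedules, store the total weight of the schedules currently in each of the at most $\ell$ dyadic intervals containing the slot. In each step, multiply this weight by $e^{-\nu b}$, where $b$ is their common bill. When an interval ends, divide its weight equally among the intervals starting next. The later intervals of the selected schedule can be drawn when needed. All these computations take polynomial time.

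\subsubsection{Proof of Corollary \ref{pro}}
Run either algorithm on the costs $\bc_t/(1+\vartheta)$, and use its placement $\bm_{t-1}$ in slot $t$. Let $S$ and $B$ be the costs of the undelayed placements under the true $\bc_t$. The delay adds at most $\sum_t\bc_t^\top[\bm_t-\bm_{t-1}]_+\le\vartheta B$ to the service cost and nothing to the backhaul cost. Multiplying \eqref{goal} for the scaled instance by $1+\vartheta$ gives the required bound on $\E[S+(1+\vartheta)B]$. \qed

\section{Proof of Theorem \ref{limits}}\label{alimits}
In (a) and (b), take $\chi=0$ and $\varphi(d)=d$, so that $\bc_t=\bd_t$. In (a) and (c), we average \eqref{goal} over a random input drawn in advance.

\subsubsection{Proof of (a)}
Let $M=F-1$, and let the $c_{tf}$ be independent and uniform on $\{0,1\}$. Some file is absent before each slot. With probability $1/2$ it is requested, and the algorithm then pays at least $1$, for a miss or a fetch.

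Use $F$ blocks of $n\ge\ln F$ slots. In each block the benchmark omits the least requested file, so $B^*+W\le3F$. By the standard lower bound on binomial tails, its expected service cost per block is at most $n/2-c_0\sqrt{n\ln F}$ for an absolute constant $c_0>0$. Thus \eqref{goal} implies $3\beta\ge c_0\sqrt{n\ln F}-\eps n/2$. Take $n=\lceil c_0^2\eps^{-2}\ln F\rceil$.

\subsubsection{Proof of (b)}
For an integer $k\ge3$, let $\bs=(k+1,k+1,k,k,2,1)$, $M=2k+3$, and $T=2k$. In units of $k/2$, the cost vector is $(3,3,2,2,2,2)$ in odd slots and $(3,3,2,2,2,0)$ in even slots. The absent size must be at least $2k+2$, so at least two of the four large files are absent. The least service costs, in these units, are as follows.
\[
\begin{array}{l|cc}
\text{absent large files}&\text{odd slot}&\text{even slot}\\\hline
\text{two of equal size}&6&6\\
\text{two of different sizes}&7&5\\
\text{three or more}&7&7
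\end{array}
\]
Consider an odd slot and its successor. If the large files keep their status, service costs at least $12$ units. Otherwise it costs at least $11$ units and some large file changes status. At least half of all changes of large files are fetches, so each change accounts for one unit of backhaul. Every viable sequence therefore has $S+B\ge6k^2$.

The fractional benchmark averages the absent sets $\{1,2\}$ and $\{3,4,5\}$ in odd slots, and $\{1,3,6\}$ and $\{2,4,6\}$ in even slots. Its large coordinates equal $1/2$ throughout. Thus $S^*=11k^2/2$ and $B^*+W\le2M+2k\le8k$. Now \eqref{goal} gives $\beta\ge(1-11\eps)k/16$.

\subsubsection{Proof of (c)}
Let $F=2n$ be large, $M=n$, $C^r=n-1$, and $\chi=\varphi=0$. Each demand is the indicator of an $n$-set of files. The link constraint says that this set is not entirely absent. Greedy selection gives $2^p$ sets of size $n$, with $p=\Omega(n)$, such that $|E\setminus E'|\ge n/4$ for any two distinct ones. Initially all of them are \emph{alive}.

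There are $p$ rounds. A round makes $n$ passes through all $n$-sets that are not alive, after which a uniformly random half of the alive sets is discarded. The benchmark omits the final survivor throughout, so $S^*=0$ and $B^*+W=2n$.

Suppose that the algorithm makes no fetch during a pass. Then every $n$-subset of its absent set at the start of the pass is alive. Since alive sets are far apart, this absent set is itself an alive set. So in each round the algorithm either makes $n$ fetches or visits an alive set. In the latter case, the first such set is discarded after the round with probability $1/2$. The algorithm must then make $n$ fetches in the next round or reach another alive set, which needs $n/4$ fetches. Each pair of consecutive rounds thus costs at least $n/8$ in expectation. Hence $2n\beta\ge\lfloor p/2\rfloor n/8$, and $\beta=\Omega(F)$. \qed

\end{document}
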